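# Optimal Confidence Bands for Heterogeneous Treatment Effects under Sample Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how short a uniform confidence band can be for a heterogeneous causal effect that is only partially identified because of sample selection. The effect is a $\beta$-smooth function of $d$ variables, with $\beta>2$. We construct a band that is valid in finite samples without smoothness of the effect bounds or any condition on the accuracy of the machine learning step. We derive the optimal excess length, including logarithmic factors, for every width of the identified set. At a fixed positive width it is $n^{-2/(d+4)}$, so smoothness beyond two derivatives does not improve the rate. A uniform band is then as short, in order, as a pointwise interval, while any band covering the whole identified set must lose a logarithmic factor. We also obtain the exact asymptotic constant for the maximal excess length. With a sufficiently accurate first stage, our band attains both the rate and the constant.

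## 1 Introduction

In this paper, we develop an optimality theory for inference on heterogeneous effects when treatment can affect whether an outcome is observed. The target $\theta(z)$ is the average effect among always-takers with characteristics $Z=z\in[0,1]^d$. The data only reveal sharp bounds $\theta_L(z)\le\theta(z)\le\theta_U(z)$.

Heiler (2024) estimates these bounds by debiased machine learning and series regression. He stresses that their width varies with $z$ and that both estimation steps can be misspecified. His pointwise intervals are designed around these two concerns. His uniform band addresses neither: it does not use the width, and it needs smooth bounds and accurate nuisance estimates. This leaves open what a band can achieve without those conditions, and how much it can gain from the width.

We measure a band by its *excess length*, the amount by which it extends beyond the sharp bounds. Suppose that the effect is $\beta$-smooth, $\beta>2$, and that the bounds are locally a distance $w\ge0$ apart. Let $r_n=(\log n/n)^{\beta/(2\beta+d)}$. We show that the optimal expected excess length is of order
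$$
\rho_n(w)=(w+r_n)^{\gamma}\left(\frac{\log\{e+1/(w+r_n)\}}{n}\right)^{2/(d+4)},\qquad \gamma=\frac{d(\beta-2)}{\beta(d+4)}. \tag{1.1}
$$
For bands that cover the whole identified set, the logarithm in (1.1) is replaced by $\log n$. The two extreme cases are as follows.

| The band covers | $w\lesssim r_n$ | $w>0$ fixed |
|---|---|---|
| the effect curve | $(\log n/n)^{\beta/(2\beta+d)}$ | $n^{-2/(d+4)}$ |
| the identified set | $(\log n/n)^{\beta/(2\beta+d)}$ | $(\log n/n)^{2/(d+4)}$ |

Thus, narrower bounds also reduce statistical uncertainty, by a polynomial factor. Moreover, the distinction of Imbens and Manski (2004) between covering a parameter and covering its identified set changes only a critical value for a scalar, but it changes the rate for a curve.

The reason is geometric. An effect curve can lie well inside the bounds and dip below $\theta_L$ in one small region. Only the part that protrudes is visible in the data. A dip of depth $\delta$ and curvature $\kappa$ is undetectable if $n\delta^2(\delta/\kappa)^{d/2}$ is small. Higher smoothness matters only by limiting $\kappa$ to order $w^{1-2/\beta}$. A single curve has at most about $w^{-d/\beta}$ dips of this curvature, so a test of that curve need only correct for that many comparisons. The identified set, in contrast, contains curves that dip anywhere.

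One band attains (1.1) without knowledge of $w$. It also attains the exact constant for the maximal excess length, over a wide range of convex models for the effect. The lower bounds hold at each regular distribution, even for bands tailored to that distribution.

Section 2 reviews related methods. Section 3 gives the model and the band. Section 4 contains the optimality results, and Section 5 concludes. Proofs are in the Appendix.

## 2 Methodological Literature

The bounds are due to Zhang and Rubin (2003) and Lee (2009). Semenova (2020) allows the direction of monotonicity to vary with covariates and derives orthogonal moments, which Heiler (2024) uses for heterogeneity analysis. We use these moments in dual form. It is known that dual moments give valid outer bounds under wrong nuisance functions, see Dorn, Guo and Kallus (2021) and Ji, Lei and Spector (2023). Kim, Kwon, Kwon and Lee (2018) study the identifying power of smoothness assumptions.

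Imbens and Manski (2004) and Stoye (2009) provide width-adaptive intervals for scalars. Imai and Okamoto (2026) extend them to functions by calibrating a critical value for given estimators of the bounds. They assume negligible bias and establish asymptotic coverage. Andrews and Shi (2014) and Chernozhukov, Newey and Santos (2023) also treat inference on partially identified nonparametric parameters. We instead optimize over all valid bands.

The closest results on power concern conditional moment inequalities with finite-dimensional parameters (Armstrong, 2014, 2015; Armstrong and Chan, 2016; Chetverikov, 2018). The exponent $2/(d+4)$ appears there when an inequality binds at a point of tangency, without a logarithm if there are finitely many such points. Armstrong (2014) also notes that nonnegative instruments cannot exploit higher smoothness. To our knowledge, the rate (1.1), the separation between the two coverage notions, and the efficiency bound in Theorem 4.2 are new.

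Our construction builds on multiscale testing (Dümbgen and Spokoiny, 2001) and its inversion over a function class (Dümbgen, 2003; Davies, Kovac and Meise, 2009). For a point-identified convex curve, Dümbgen (2003) uses a parabolic kernel and finds a constant that depends on the curvature of the true function. His upper and lower bounds for the maximal excess differ by a factor $2^{4/5}$. Our constant depends on the most curved element of the identified set, and our bounds coincide. The main new step is to let the instruments, and hence the multiplicity correction, depend on the curve being tested. We also use the counting argument for connected clusters (Cox, Gandolfi, Griffin and Kesten, 1993), mixture lower bounds (Ingster and Suslina, 2003), and a randomization device from distribution-free inference (Barber, 2020).

## 3 Methodology

### 3.1 Model and Identification Assumptions

We observe iid copies of $W=(X,D,S,SY)$, consisting of covariates, a binary treatment, a selection indicator, and the outcome if selected. The heterogeneity variable $Z\in\mathcal Z=[0,1]^d$ is a function of $X$. The dimension of $X$ is unrestricted.

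**Assumption 3.1 (Experiment).** *The potential outcomes lie in $[0,1]$, and $(Y(0),Y(1),S(0),S(1))$ is independent of $D$ given $X$. The propensity score $e(x)$ is known and lies in $[\underline e,1-\underline e]$ for some $\underline e>0$.*

**Assumption 3.2 (Conditional Monotonicity).** *For a known partition $\mathcal X_+\cup\mathcal X_-$ of the covariate space, $S(1)\ge S(0)$ on $\mathcal X_+$ and $S(1)\le S(0)$ on $\mathcal X_-$.*

Exchanging the treatment arms and replacing $Y$ by $1-Y$ on $\mathcal X_-$ preserves $Y(1)-Y(0)$. We therefore take $S(1)\ge S(0)$ throughout. Write $s_0(x),s_1(x)$ for the selection probabilities in the two arms. The set $\mathcal P$ of possible laws of $W$ consists of all laws with propensity score $e$ and $s_1\ge s_0$. The target and the always-taker share are
$$
\theta(z)=E[Y(1)-Y(0)\mid S(0)=S(1)=1,Z=z],\qquad \pi(z)=E[s_0(X)\mid Z=z].
$$

### 3.2 Heterogeneous Effect Bounds and Coverage

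Let $\mu_0(x)=E[Y\mid X=x,D=0,S=1]$ and
$$
\Psi_x(q)=s_1(x)E[\min(Y-q,0)\mid X=x,D=S=1]+s_0(x)\{q-\mu_0(x)\}.
$$
This concave function is maximized at the $s_0(x)/s_1(x)$-quantile $q_L(x)$ of the selected treated outcomes. The sharp lower bound of Lee (2009) and Heiler (2024) can thus be written as
$$
\pi(z)\theta_L(z)=E\Big[\max_{q\in[0,1]}\Psi_X(q)\,\Big|\,Z=z\Big]. \tag{3.1}
$$
Interchanging minimum and maximum gives $q_U$ and $\theta_U$. Every measurable function between the bounds is a possible effect, as one sees by mixing the two extremal models with weights that depend on $z$.

Fix $\beta>2$. Let $\mathcal H(\beta,M)$ be the functions on $\mathcal Z$ whose derivatives of order less than $\beta$ are bounded by $M$, with those of order $\lceil\beta\rceil-1$ being Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $M$. Let $\mathcal F_{\beta,M}$ be its members with values in $[-1,1]$. The researcher assumes $\theta\in\mathcal F$ for a closed set $\mathcal F\subseteq\mathcal F_{\beta,M}$. The identified set is
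$$
\mathcal I(P)=\{f\in\mathcal F:\theta_L\le f\le\theta_U\text{ almost surely on }\{\pi>0\}\}.
$$
Fix $\alpha\in(0,1)$. A band $[\hat L,\hat U]$ is *effect-honest* if
$$
P(\hat L\le f\le\hat U\text{ on }\mathcal Z)\ge1-\alpha\quad\text{for all }P\in\mathcal P,\ f\in\mathcal I(P).
$$
It is *set-honest* if, for every $P\in\mathcal P$, it contains all of $\mathcal I(P)$ with probability at least $1-\alpha$. Its excess lengths are
$$
\mathrm{ex}_L(z)=(\theta_L(z)-\hat L(z))_+,\qquad \mathrm{ex}_U(z)=(\hat U(z)-\theta_U(z))_+.
$$

### 3.3 Estimation

The first stage uses separate data, on which we condition. For $B\in\{L,U\}$ it supplies a trimming point $\hat q_B(x)\in[0,1]$, an adjustment term with $|\hat m_B(x)|\le3/\underline e$, and a pilot curve $\tilde\theta_B\in\mathcal F_{\beta,M}$. Any learner may be used. Omitting the argument $X$, define $A=(1-D)S/(1-e)$ and the signals
$$
\begin{aligned}
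\psi_L&=\frac{DS}{e}\min(Y-\hat q_L,0)+A(\hat q_L-Y)-(D-e)\hat m_L,\\
\psi_U&=\frac{DS}{e}\max(Y-\hat q_U,0)+A(\hat q_U-Y)-(D-e)\hat m_U.
\end{aligned}
$$
For a candidate curve $f$, put $\xi_L(f)=\psi_L-f(Z)A$ and $\xi_U(f)=f(Z)A-\psi_U$. Both are bounded in absolute value by $R=5/\underline e$. We have $E[A\mid Z]=\pi(Z)$ and $E[\psi_L\mid X]=\Psi_X(\hat q_L(X))$. Hence (3.1) and its counterpart for $\theta_U$ give
$$
E[\xi_L(f)\mid Z]\le0\ \text{ if }f\ge\theta_L,\qquad E[\xi_U(f)\mid Z]\le0\ \text{ if }f\le\theta_U, \tag{3.2}
$$
whatever the first stage.

### 3.4 Inference

We test (3.2) for each $f$. The violations predicted by the pilots are $G_L=\tilde\theta_L-f$ and $G_U=f-\tilde\theta_U$. For $G=G_B$, we form a list of nonnegative instruments $K$ with weights $\omega$. Cubes are closed, two cubes *touch* if they intersect, and ties are broken lexicographically. Put
$$
\varepsilon_n=\left(\frac{2d}{d+4}\,\frac{\log n}{n}\right)^{2/(d+4)}.
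$$

**(i) Cubes.** Include the indicator of each dyadic cube of side $2^{-k}$, $1\le k\le\log_2n$, with weight $2^{-(d+1)k}/3$.

**(ii) Clusters.** Consider each $j\ge1$ for which $H_j=2^{-j}$ satisfies $nH_j^{2\beta+d}\ge j$. Let $h_j\le H_j$ be the largest power of two not exceeding $\{j/(nH_j^{2\beta-4})\}^{1/(d+4)}$. Call the dyadic cubes of side $h_j$ *cells*, and put $a_j=H_j^{\beta-2}h_j^2$.

For each dyadic cube $Q$ of side $2^{-k}\in[h_j,H_j]$, let $y_Q$ maximize $G$ on $Q$. For each integer $1\le t\le G(y_Q)/a_j$, let $\mathcal U$ be the connected component containing $y_Q$ of
$$
\{z\in\mathcal Z:G(z)\ge ta_j,\ |z-y_Q|_\infty\le2H_j\}.
$$
Among the cells that touch a cell meeting $\mathcal U$, keep those on which $G\ge ta_j/2$ throughout. Include the indicator of their union, with weight $2^{-j-(d+1)k}/(6t^2)$.

**(iii) Paraboloids.** Let $b$ be the smallest power of two above $\log n$. Let $\mathcal K_n$ consist of the functions
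$$
K(z)=\big(a\varepsilon_n-\tfrac12(z-y)'\Lambda(z-y)\big)_+
$$
supported in $\mathcal Z$, where $y\in(\sqrt{\varepsilon_n}/b)\mathbb Z^d$. The number $a$ and the entries of the symmetric matrix $\Lambda$ are multiples of $1/b$, and $a$ and the eigenvalues of $\Lambda$ lie in $[1/b,b]$.

For each $(a,\Lambda)$ and each dyadic cube of side $1/b$, include just one $K\in\mathcal K_n$ with these parameters, centered in that cube, such that $G\ge K$ on its support, if one exists. Divide a total weight of $1/3$ equally among these triples.

The cubes limit the curvature of curves that survive the test. The clusters deliver the optimal rate, and the paraboloids deliver the optimal constant. The weights sum to at most one.

Let $\mathcal C_n$ consist of all $f\in\mathcal F$ such that, for both $B$ and every $(K,\omega)$ in the list for $G_B$,
$$
\sum_{i=1}^nK(Z_i)\xi_{B,i}(f)\le R\Big(2\log\frac{2}{\alpha\omega}\sum_{i=1}^nK(Z_i)^2\Big)^{1/2}. \tag{3.3}
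$$
The *effect band* is $\hat L(z)=\inf_{f\in\mathcal C_n}f(z)$, $\hat U(z)=\sup_{f\in\mathcal C_n}f(z)$. The *set band* is defined in the same way from list (i) alone. An empty band rejects the model.

**Theorem 3.1 (Finite Sample Coverage).** *Under Assumptions 3.1 and 3.2, for every $n\ge3$ and every first stage, the effect band is effect-honest and the set band is set-honest.*

An estimated partition can be accommodated. Suppose that, given $Z$, at most a share $\varsigma$ of units violates the assumed direction of monotonicity. Each such unit contributes at most 2 to either expectation in (3.2) at $f=\theta$. Subtracting $2\varsigma$ from $\xi_B$ and adding it to $R$ therefore preserves coverage of the effect.

## 4 Large Sample Theory

### 4.1 Assumptions and Optimal Rates

The following conditions describe the distribution at which length is evaluated. Coverage is always required over all of $\mathcal P$. Let $c_0>0$ be a constant.

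*C.1) (Design) $Z$ has a density $p$ with $c_0\le p\le1/c_0$, and $\pi\ge c_0$.*

*C.2) (Smooth bounds) $\theta_L,\theta_U\in\mathcal H(\beta,M/2)$.*

*C.3) (Noise) $\operatorname{Var}(Y\mid X,D=0,S=1)\ge c_0$.*

Let $\ell_B(z)=E[\psi_B\mid Z=z]/\pi(z)$ be the bound implied by the learner. The first-stage error is
$$
\Delta_n=\max_B\big(\|\ell_B-\theta_B\|_\infty+\|\tilde\theta_B-\theta_B\|_\infty\big).
$$
If the outcome has bounded conditional densities, $\Psi_x$ has a Lipschitz derivative that vanishes at $q_L(x)$. The first term is then of second order:
$$
|\ell_B(z)-\theta_B(z)|\lesssim E[(\hat q_B-q_B)^2\mid Z=z].
$$
Appendix A.3 constructs a pilot from $n$ further observations whose error exceeds a multiple of the first term by at most $O(r_n)$. Finally, write $\rho_n^S(w)=(w+r_n)^\gamma(\log n/n)^{2/(d+4)}$.

**Theorem 4.1 (Optimal Excess Length).** *Let $\mathcal F=\mathcal F_{\beta,M}$. Let $T\subseteq\mathcal Z$ be a cube and $T^\circ$ the concentric cube with half its side. There are positive constants $c,C,n_0$, depending only on $(\alpha,\beta,M,d,c_0,\underline e,T)$, such that the following holds for $n\ge n_0$, $w\in[0,2]$, $B\in\{L,U\}$ and every $P\in\mathcal P$ satisfying C.1–C.3.*

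*(a) If $\theta_U-\theta_L\le w$ on $T$, the effect band satisfies*
$$
\sup_{z\in T^\circ}E_P[\mathrm{ex}_B(z)]\le C\{\rho_n(w)+\Delta_n\}.
$$
*The set band satisfies the same bound with $\rho_n^S(w)$.*

*(b) If $\theta_U-\theta_L\ge w$ on $T$, every effect-honest band based on $n$ observations satisfies*
$$
\int_{T^\circ}E_P[\mathrm{ex}_B(z)]\,dz\ge c\,\rho_n(w).
$$
*Every set-honest band satisfies the same bound with $\rho_n^S(w)$.*

*(c) If $\theta_U-\theta_L\ge w\ge r_n$ on $T$, every interval that is honest for $\theta(z)$ at a single $z\in T^\circ$ satisfies $E_P[\mathrm{ex}_B(z)]\ge c\,w^\gamma n^{-2/(d+4)}$.*

The band depends on neither $w$ nor $T$. It is therefore rate optimal on every region where the width has a common order $w$, provided that $\Delta_n\lesssim\rho_n(w)$. At a fixed width and $d=1$, a conditional root mean squared quantile error of order $n^{-1/5}$ suffices. Parts (a) and (c) show that uniformity in $z$ then costs only a constant factor.

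### 4.2 The Efficiency Bound

We now fix $P$ and allow a general model $\mathcal F$. Let $u_B^*=\psi_B-\theta_B(Z)A$, evaluated at $\hat q_B=q_B$ and at the adjustment $m_B$ for which $E[u_B^*\mid X,D]$ does not depend on $D$. Thus $m_B$ is the treated-minus-control difference in conditional means of the unadjusted residual, and $|m_B|\le3/\underline e$. Put $\sigma_B^2(z)=E[u_B^{*2}\mid Z=z]/\pi(z)^2$.

*C.4) (Model) $\mathcal F$ is convex and contains $\theta_B+g$, $B=L,U$, for every polynomial $g$ of degree at most two with $\|g\|_\infty\le c_0$.*

*C.5) (Regularity) $s_1-s_0\ge c_0$ and $\theta_U-\theta_L\ge c_0$. Given $X$, the selected treated outcome has a density on $[0,1]$ with values in $[c_0,1/c_0]$. The functions $p,\pi,\sigma_B$ are continuous and positive.*

*C.6) (First stage) $\Delta_n=o(\varepsilon_n)$, and $E[(\hat q_B-q_B)^2+(\hat m_B-m_B)^2\mid Z]\to0$ uniformly.*

Condition C.4 allows Hölder balls as well as finite-dimensional models such as cubic splines. Since $\beta>2$, the pilot in Appendix A.3 needs only $n/\log n$ observations for its sampling error to be $o(\varepsilon_n)$. Reserving a vanishing share of the data for the first stage does not affect the constant below.

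For interior $z$, define
$$
\kappa_B(z)=\max\big\{|\det\nabla^2(f-\theta_B)(z)|:f\in\mathcal I(P),\ f(z)=\theta_B(z)\big\}.
$$
This is the largest curvature with which a possible effect can touch the bound at $z$. With $J_d=\int_{\mathbb R^d}(1-|v|^2/2)_+^2\,dv$, set
$$
\Gamma_B(z)=\left(\frac{\sigma_B^2(z)\sqrt{\kappa_B(z)}}{J_d\,p(z)}\right)^{2/(d+4)}.
$$

**Theorem 4.2 (Exact Constant).** *Suppose C.1, C.4 and C.5 hold, and let $T$ be a cube in the interior of $\mathcal Z$. For $B\in\{L,U\}$, the function $\Gamma_B$ is positive and continuous on $T$, and:*

*(a) Under C.6, the effect band satisfies*
$$
\sup_{z\in T}\big\{\mathrm{ex}_B(z)/\varepsilon_n-\Gamma_B(z)\big\}\le o_P(1).
$$

*(b) For every sequence of effect-honest bands and every $a<\max_T\Gamma_B$,*
$$
\liminf_{n\to\infty}P\Big(\sup_{z\in T}\mathrm{ex}_B(z)\ge a\varepsilon_n\Big)\ge1-\alpha.
$$

For example, let $d=1$, let $\mathcal F$ be all quadratics with values in $[-1,1]$, and let the width be a constant $w$. Then $\kappa_B(z)=2w/\max(z,1-z)^2$. The optimal maximal excess is of order $(\log n/n)^{2/5}$, although the effect has only three parameters.

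### 4.3 The Role of Assumptions on Bounds and Nuisance Functions

Heiler (2024) assumes both smooth bounds and accurately estimated nuisance functions, under which faster rates are possible. Neither assumption suffices alone. The alternatives behind Theorem 4.1(b) leave the propensity score, the selection probabilities and the trimming quantiles unchanged, so knowing these does not help. The next result treats smooth bounds with unrestricted nuisance functions.

Say that $P$ has an *irrelevant covariate* if $X=(X^\circ,V)$, where $V$ is uniform on $[0,1]$ and independent of all other observed variables, and $Z$, $e$ and the partition depend only on $X^\circ$.

**Theorem 4.3 (Smooth Bounds Do Not Suffice).** *Suppose $P$ has an irrelevant covariate. The lower bounds for effect-honest bands in Theorems 4.1 and 4.2 remain true if coverage is required only under laws in $\mathcal P$ with $\theta_L=\theta=\theta_U\in\mathcal F$.*

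The laws used in the proof have selection probabilities equal to zero or one. Conversely, if only the two bounds are assumed to lie in $\mathcal F$, Theorem 3.1 shows that the effect band covers both of them, and hence $\theta$, with probability at least $1-2\alpha$.

## 5 Concluding Remarks

The width of the identified set governs the rate of inference on a heterogeneous effect. It determines both how much smoothness can be used and how large a multiplicity correction is needed. The proofs of Theorems 3.1 and 4.1(a) rely only on bounded signals satisfying (3.2) with $A\ge0$, so they carry over to other partially identified curves of this form.

Our optimality results concern interior points, bounded outcomes, and a known propensity score and partition. We have not studied numerical performance. For convex $\mathcal F$ the set band solves a convex program, whereas an efficient algorithm for the effect band remains to be found.

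## Appendix A: Coverage and Upper Bounds

### A.1 Preliminaries

Replacing $Y$ by $1-Y$ and $f$ by $-f$ exchanges the two bounds, so we prove all statements on length for $B=L$. Constants $c,C$ may change between occurrences. Upper bounds are in outer probability where necessary. The class $\mathcal F$ is compact in $C^2(\mathcal Z)$ by the Arzelà–Ascoli theorem.

**Lemma 1.** *There is $\delta_0=\delta_0(\beta,d)>0$ with the following property. Let $g\in\mathcal H(\beta,2M)$ and let $V\subseteq\mathcal Z$ be a cube of side $H$. Suppose each point of $V$ is within distance $\delta_0H$ of a point of $V$ at which $|g|\le a$. Then $|\partial^\nu g|\lesssim(a+H^\beta)H^{-|\nu|}$ on $V$ for all $|\nu|<\beta$.*

*Proof.* Let $g_0$ be the Taylor polynomial of degree $\lceil\beta\rceil-1$ at the center of $V$. Then $|\partial^\nu(g-g_0)|\lesssim H^{\beta-|\nu|}$ on $V$. Equivalence of norms on polynomials gives $\sup_V|\partial^\nu g_0|\le C_1H^{-|\nu|}\sup_V|g_0|$, with $C_1=C_1(\beta,d)$. Hence
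$$
\sup_V|g_0|\le a+CH^\beta+dC_1\delta_0\sup_V|g_0|.
$$
Take $\delta_0=1/(2dC_1)$. ∎

Let $u_B=\psi_B-\ell_B(Z)A$. Under C.1 it is bounded and has mean zero given $Z$. For a set $Q$, let $N(Q)$, $A(Q)$ and $u_B(Q)$ be the sums of $1$, $A_i$ and $u_{B,i}$ over $\{i:Z_i\in Q\}$.

There are $O(n)$ dyadic cubes with volume $|Q|\ge(\log n)^2/n$. By Bernstein's inequality, for large $n$ there is an event $\mathcal E$ of probability at least $1-1/n$ on which all of them satisfy
$$
N(Q)\le Cn|Q|,\qquad A(Q)\ge cn|Q|,\qquad |u_B(Q)|\le C\sqrt{n|Q|\log n}. \tag{A.1}
$$
Since $A\ge0$,
$$
\xi_L(f)=u_L+A(\ell_L-f)(Z)\ge u_L+A\{G_L(Z)-\Delta_n\}, \tag{A.2}
$$
and symmetrically for $U$. Thus, on $\mathcal E$, every $f$ that passes the tests in list (i) satisfies, for these cubes and both $B$,
$$
\min_QG_B\le\Delta_n+C\sqrt{\log n/(n|Q|)}. \tag{A.3}
$$

### A.2 Proof of Theorem 3.1

Fix $f\in\mathcal I(P)$. Its lists do not depend on the sample. Given $Z_1,\dots,Z_n$, the summands in (3.3) are independent, have nonpositive means, and are bounded by $RK(Z_i)$. By Hoeffding's inequality, (3.3) fails with probability at most $\alpha\omega/2$. Summing over both lists gives $P(f\in\mathcal C_n)\ge1-\alpha$.

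For the set band, apply the same argument with list (i) to $\xi_L(\theta_L)$ and $\xi_U(\theta_U)$. This list does not depend on $f$, and almost surely $\xi_B(f)\le\xi_B(\theta_B)$ for all $f\in\mathcal I(P)$. ∎

### A.3 A Pilot Estimator

Assume C.1 and $\theta_B\in\mathcal F_{\beta,M}$. On a separate sample of size $n$, let $\tilde\theta_B$ minimize $\max_Q|\sum_{Z_i\in Q}\xi_{B,i}(g)|$ over $g\in\mathcal F_{\beta,M}$. Here $Q$ runs over the dyadic cubes of one side length, of order $r_n^{1/\beta}$.

Put $a=r_n+\|\ell_B-\theta_B\|_\infty$. On $\mathcal E$, the criterion at $\theta_B$ is $O(n|Q|a)$. Hence
$$
\Big|\sum_{Z_i\in Q}A_i(\tilde\theta_B-\theta_B)(Z_i)\Big|\lesssim n|Q|a
$$
for each $Q$. By (A.1) and continuity, each $Q$ contains a point where $|\tilde\theta_B-\theta_B|\lesssim a$. Lemma 1 gives $\|\tilde\theta_B-\theta_B\|_\infty\lesssim a$.

### A.4 Proof of Theorem 4.1(a)

Excess lengths are at most 2. We may therefore assume $\Delta_n\le1$ and work on $\mathcal E$. Fix $z_0\in T^\circ$. Let $H=2^{-j}$ be the largest power of two not exceeding
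$$
\min\{2(w+r_n+\Delta_n)^{1/\beta},\ \operatorname{side}(T)/20\}.
$$
For large $n$ we have $H\ge r_n^{1/\beta}$. Hence $nH^{2\beta+d}\ge\log n\ge j$, and level $j$ occurs in list (ii). With $h=h_j$ and $a=a_j$,
$$
a\sqrt{nh^d}\asymp\sqrt j,\qquad nh^d\gtrsim n^{4/(d+4)},\qquad a\lesssim\rho_n(w+\Delta_n)\lesssim\rho_n(w)+\Delta_n. \tag{A.4}
$$
The last inequality is immediate if $\Delta_n\le w+r_n$. Otherwise use $(\log n/n)^{2/(d+4)}=r_n^{1-\gamma}$, which gives $\rho_n(x)\lesssim\rho_n^S(x)\le x+r_n$. The same argument applies to $\rho_n^S$.

**Step 1: Curvature of surviving curves.** Let $f$ pass the tests in list (i), and write $G=G_L$. On $T$ we have $G_L+G_U\ge-w-2\Delta_n$. Apply (A.3) to both $B$ and to dyadic cubes in $T$ whose side is a small fixed multiple of $H$. By continuity, each such cube contains a point where $|G|\lesssim w+\Delta_n+r_n\lesssim H^\beta$.

Put $\beta'=\min(1,\beta-2)$. On $\{|z-z_0|_\infty\le5H\}\subseteq T$, Lemma 1 and the Hölder condition give
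$$
\|\nabla^2G(z)\|\lesssim H^{\beta-2},\qquad \|\nabla^2G(z)-\nabla^2G(\tilde z)\|\lesssim H^{\beta-2}(|z-\tilde z|/H)^{\beta'}. \tag{A.5}
$$
Let $|y-z_0|_\infty\le3H$. Move a cell containing $y$ by one step in each coordinate, following the sign of the corresponding partial derivative of $G$ at $y$. On the resulting cell, $\nabla G(y)'(z-y)\ge0$. Therefore
$$
\text{each cell containing }y\text{ touches a cell on which }G\ge G(y)-CH^{\beta-2}h^2. \tag{A.6}
$$

This argument works for any dyadic cell size up to $H$. Use it with a size of order $\{\log n/(nH^{2\beta-4})\}^{1/(d+4)}$ and compare with (A.3). This gives $G(z_0)\lesssim\rho_n^S(w)+\Delta_n$. Since $\theta_L-f\le G+\Delta_n$, the claim for the set band follows.

**Step 2: Noise along clusters.** Return to $h=h_j$, and fix a cell $Q_0$ containing $z_0$. A *cluster* is a set of cells that is connected under touching. Define
$$
\Xi=\max_{\mathcal A}\frac{\sum_{Q\in\mathcal A}|u_L(Q)|}{\#\mathcal A\,\sqrt{nh^d}},
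$$
where the maximum is over clusters containing $Q_0$. There are at most $C^m$ such clusters with $m$ cells, since each is traced by a walk of length at most $2m$ around a spanning tree.

Condition on a design satisfying the count bounds in (A.1). The variables $u_L(Q)$ are then independent, and $E\exp(|u_L(Q)|/\sqrt{nh^d})\le C$ by Hoeffding's lemma. Hence the conditional probability that $\Xi>x$ is at most $\sum_{m\ge1}(Ce^{-x})^m$. It follows that $E[\Xi1_{\mathcal E}]\le C$. Note that $\Xi$ does not depend on $f$.

**Step 3: Choice of instrument.** Let $t=\lceil C_2(1+\Xi+\Delta_n/a)\rceil$ for a large constant $C_2$, and suppose $G(z_0)\ge2ta$. We show that $f$ is rejected.

Put $y_0=y_{Q_0}$, so that $G(y_0)\ge2ta$. Let $\lambda_0$ be the smallest eigenvalue of $-\nabla^2G(y_0)$, and set
$$
\zeta=\max\big\{(h/H)^{2\beta'/(2+\beta')},\ \min(1,\lambda_0/H^{\beta-2})\big\}\in(0,1].
$$
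Then $\lambda_0\le C\zeta H^{\beta-2}$ and $(h\zeta^{-1/2}/H)^{\beta'}\le\zeta$. Let $v$ be a unit eigenvector for $\lambda_0$ with $\nabla G(y_0)'v\ge0$. By (A.5), for $0\le x\le h\zeta^{-1/2}\le H$,
$$
G(y_0+xv)\ge G(y_0)-C\zeta H^{\beta-2}x^2\ge2ta-Ca\ge ta. \tag{A.7}
$$

Let $Q$ be the largest dyadic cube containing $Q_0$, of side at most $H$, on which $G$ is concave. Take $Q=Q_0$ if there is none. Its side satisfies $2^{-k}\ge cH\zeta^{C}$. Indeed, if the first term defines $\zeta$, this already holds for $h$. Otherwise $\lambda_0\ge\zeta H^{\beta-2}$, and (A.5) shows that $G$ is concave within distance $cH\zeta^{1/\beta'}$ of $y_0$.

Consider the component $\mathcal U$ associated with $(j,Q,t)$. Either $y_Q=y_0$, or $G$ is concave on $Q$. In both cases $\mathcal U$ contains the segment from $y_Q$ to $y_0$, and hence also the segment in (A.7). The number $m$ of cells meeting $\mathcal U$ therefore satisfies $m\gtrsim\zeta^{-1/2}$. Thus the weight of this instrument obeys
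$$
\log\{2/(\alpha\omega)\}\lesssim j+\log m+\log t. \tag{A.8}
$$

**Step 4: Rejection.** By (A.6), the instrument contains at least $3^{-d}m$ cells. They all lie in a cluster that contains $Q_0$ and has at most $3^dm$ cells. On them, $G-\Delta_n\ge ta/4$. By (A.1), (A.2) and (A.4), the left side of (3.3) is at least
$$
m\sqrt{nh^d}\,\big(ct\sqrt j-C\Xi\big).
$$
By (A.8), the right side is at most $Cm\sqrt{nh^d}\sqrt{j+\log t}$. For $C_2$ large, $f$ is rejected.

Every $f\in\mathcal C_n$ therefore has $G(z_0)<2ta$. So $\mathrm{ex}_L(z_0)\lesssim(1+\Xi)a+\Delta_n$ on $\mathcal E$. Take expectations and use (A.4). ∎

### A.5 Proof of Theorem 4.2(a)

**Lemma 2.** *Assume C.4 and C.5. Fix an interior point $z_0$ and $\eta\in(0,1)$. There are $g\in C^2(\mathcal Z)$, a ball $V$ around $z_0$ and $c>0$ such that, for $y\in V$ and $0\le\epsilon\le c$, the function $g_y(z)=g(z)-g(y)-\nabla g(y)'(z-y)$ satisfies*
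$$
\theta_L+g_y-\epsilon\in\mathcal F,\qquad c|z-y|^2\le g_y(z)\le(\theta_U-\theta_L)(z)\ \text{ on }\mathcal Z,
$$
*and $\det\nabla^2g(y)>(1-\eta)^d\kappa_L(z_0)$. Moreover, $\kappa_L$ is positive and continuous on the interior of $\mathcal Z$.*

*Proof.* Let $f_0$ attain $\kappa_L(z_0)$, and set
$$
g(z)=(1-\eta)(f_0-\theta_L)(z)+\eta c_0|z-z_0|^2/(2d).
$$
Then $g(z_0)=0$ and $\nabla g(z_0)=0$, so the tangent plane of $g$ at $y$ tends to zero as $y\to z_0$. For $y$ near $z_0$ and small $\epsilon$, it follows that
$$
\theta_L+g_y-\epsilon=(1-\eta)f_0+\eta(\theta_L+\tilde g),
$$
where $\tilde g$ is quadratic and $\|\tilde g\|_\infty\le c_0$. This function belongs to $\mathcal F$ and lies below $\theta_U$.

The function $g$ is strongly convex on a ball around $z_0$ and bounded away from zero outside it. This gives the lower bound on $g_y$. The determinant inequality holds at $z_0$ and hence nearby.

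Taking $\epsilon=0$ shows that $\kappa_L$ is positive and lower semicontinuous. It is upper semicontinuous because $\mathcal I(P)$ is compact in $C^2$. ∎

For a paraboloid with parameters $(a,\Lambda)$, a change of variables gives
$$
n\int K^2=\frac{J_d\,a^{(d+4)/2}}{\sqrt{\det\Lambda}}\cdot\frac{2d}{d+4}\log n. \tag{A.9}
$$
We have $\log\#\mathcal K_n\le\{d/(d+4)+o(1)\}\log n$, and each support has volume at least $n^{-1+c}$. By C.6, $E[u_L^2\mid Z]\to\pi^2\sigma_L^2$ uniformly. Bernstein's inequality therefore gives events $\mathcal E_n\subseteq\mathcal E$, with probability tending to one, on which the following holds uniformly over $K\in\mathcal K_n$. The sums $\sum A_iK(Z_i)$, $\sum A_iK(Z_i)^2$ and $\sum K(Z_i)^2$ are $1+o(1)$ times their expectations, and
$$
\sum_iK(Z_i)u_{L,i}\ge-(1+o(1))\Big(\frac{2d}{d+4}\log n\cdot n\int K^2\pi^2\sigma_L^2p\Big)^{1/2}. \tag{A.10}
$$

Suppose (a) fails. Then there are $\eta>0$ and, along a subsequence, samples in $\mathcal E_n$, curves $f_n\in\mathcal C_n$ and points $z_n\in T$ such that $g_n=f_n-\theta_L$ satisfies
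$$
g_n(z_n)\le-\{\Gamma_L(z_n)+\eta\}\varepsilon_n.
$$
Pass to a further subsequence with $z_n\to z_0$ and $f_n\to f$ in $C^2$. Applying (A.3) to each fixed dyadic cube shows that $f\in\mathcal I(P)$. Hence $f-\theta_L$ attains its minimum, zero, at $z_0$. Its gradient vanishes there, and its Hessian $\Lambda_0$ is positive semidefinite with $\det\Lambda_0\le\kappa_L(z_0)$.

Put $a=\Gamma_L(z_0)+\eta/2$. Choose $\Lambda\succ\Lambda_0$ so close to $\Lambda_0$ that
$$
\vartheta:=\{a/\Gamma_L(z_0)\}^{(d+4)/2}\sqrt{\kappa_L(z_0)/\det\Lambda}>1.
$$
Let $\Lambda_1=(\Lambda+\Lambda_0)/2$. On a fixed ball around $z_0$, we have $\nabla^2g_n\preceq\Lambda_1$ for large $n$. Completing the square gives, on this ball,
$$
g_n(z)\le g_n(z_n)+\tfrac12(z-y_n)'\Lambda_1(z-y_n),\qquad y_n=z_n-\Lambda_1^{-1}\nabla g_n(z_n)\to z_0.
$$
Round $a$, $\Lambda$ and $y_n$ to the grids of list (iii). Rounding changes the paraboloid by $o(\varepsilon_n)$, and $\Delta_n=o(\varepsilon_n)$. So the rounded paraboloid lies below $G_L=\tilde\theta_L-f_n$ on its support.

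The list for $f_n$ therefore contains a paraboloid $K_n$, with parameters tending to $(a,\Lambda)$ and center tending to $z_0$, such that $G_L\ge K_n$ on its support. By (A.2), its statistic is at least
$$
(1-o(1))\,n\pi(z_0)p(z_0)\int K_n^2+\sum_iK_n(Z_i)u_{L,i}.
$$
By (A.9), the ratio of the first term to the absolute value of the bound in (A.10) tends to $\sqrt\vartheta>1$. The statistic is thus at least $c\log n$.

The weight of $K_n$ is at least $(\log n)^{-C}$, so the right side of (3.3) is $O(\sqrt{\log n\,\log\log n})$. This contradicts $f_n\in\mathcal C_n$. ∎

## Appendix B: Lower Bounds

### B.1 A Multiple Testing Lemma

Consider $N$ functions $\tau_y(W)$ with $|\tau_y|\le1/2$ and $E[\tau_y\mid Z]=0$. Suppose they vanish outside disjoint sets of values of $Z$. For a set $J$ of indices, let $dP_J=(1+\sum_{y\in J}\tau_y)\,dP$. Its sample likelihood ratio is $\mathcal L_J=\prod_{y\in J}\mathcal L_y$, where $\mathcal L_y=\prod_i\{1+\tau_y(W_i)\}$.

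**Lemma 3.** *There is $c=c(\alpha)>0$ with the following property. Suppose $\mu:=\max_ynE\tau_y^2\le c\log(eN)$. If a random index set $\mathcal R$ satisfies $P_J(\mathcal R\cap J=\emptyset)\ge1-\alpha$ for every $J$, then $E_P\#\mathcal R\le(1-c)N$.*

*Proof.* We have $E[\mathcal L_J\mathcal L_{J'}]\le e^{\mu\#(J\cap J')}$. Also $E\mathcal L_y^{-1}\le e^{2\mu}$, because $1/(1+x)\le1-x+2x^2$ for $|x|\le1/2$.

Include each index in $J$ independently with probability $\nu=N^{-2/3}$. The mixture likelihood ratio $\bar{\mathcal L}=\prod_y(1-\nu+\nu\mathcal L_y)$ has mean one and $E\bar{\mathcal L}^2\le\exp(N\nu^2e^\mu)$. Averaging the hypothesis over $J$ gives
$$
1-\alpha\le E\Big[\bar{\mathcal L}\prod_{y\in\mathcal R}\frac{1-\nu}{1-\nu+\nu\mathcal L_y}\Big]\le E|\bar{\mathcal L}-1|+E\Big[\frac1{1+\nu\sum_{y\in\mathcal R}\mathcal L_y}\Big].
$$
By the Cauchy–Schwarz inequality, $\sum_{y\in\mathcal R}\mathcal L_y\ge(\#\mathcal R)^2/\sum_y\mathcal L_y^{-1}$. Hence
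$$
1-\alpha\le\{\exp(N\nu^2e^\mu)-1\}^{1/2}+P(\#\mathcal R<N/2)+\frac{4e^{2\mu}}{\nu N}.
$$
If $c\le1/12$, the first and third terms vanish as $N\to\infty$. So $P(\#\mathcal R<N/2)\ge(1-\alpha)/2$ for $N\ge N_0(\alpha)$, which proves the claim in this case.

For $N<N_0$, take $J=\{y\}$. Then $P(y\in\mathcal R)\le\alpha+(e^\mu-1)^{1/2}\le(1+\alpha)/2$ if $c$ is small. ∎

### B.2 Proof of Theorem 4.1(b) and (c)

**Shifting the bounds.** Let
$$
V_0(z)=E[s_0(X)\operatorname{Var}(Y\mid X,D=0,S=1)\mid Z=z]/\pi(z)\ge c_0.
$$
For a function $v$ with $\|v\|_\infty\le c_0/2$, put
$$
\tau=-v(Z)(1-D)S\{Y-\mu_0(X)\}/V_0(Z). \tag{B.1}
$$
The law $(1+\tau)P$ differs from $P$ only in the conditional outcome distribution of selected controls, so it belongs to $\mathcal P$. It lowers $E[s_0\mu_0\mid Z]$ by $\pi v$. By (3.1), its bounds are exactly $\theta_L+v$ and $\theta_U+v$. Moreover, $E[\tau\mid Z]=0$ and $E\tau^2\lesssim\int v^2$.

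**Dips.** Let $\lambda$ equal $\log\{e+1/(w+r_n)\}$ for effect-honest bands, $\log n$ for set-honest bands, and $1$ in part (c). Put
$$
H=c_1(w+r_n)^{1/\beta},\qquad h=c_2\{\lambda/(nH^{2\beta-4})\}^{1/(d+4)}.
$$
Choose $c_1\le1$ so that $H\le\operatorname{side}(T)/8$. Since $\lambda\lesssim\log n\lesssim nH^{2\beta+d}$, we can choose $c_2$ so that $h\le H/2$.

Let $\phi$ be a smooth function with values in $[0,1]$, equal to one on the ball of radius $1/2$ and zero outside the unit ball. For $y\in T^\circ$, define
$$
g_y(z)=c_3H^{\beta-2}\phi\big((z-y)/H\big)\big(|z-y|^2-h^2\big).
$$
This function is supported in $T$, and $|g_y|\le c_3(w+r_n)$. For small $c_3\le1/4$, any sum of such functions over $4H$-separated centers lies in $\mathcal H(\beta,M/2)$. The depth of the dip is
$$
\delta:=-g_y(y)\asymp(w+r_n)^\gamma(\lambda/n)^{2/(d+4)}.
$$
If $w\ge r_n$, let $v_y=\min(g_y,0)$. Then $n\int v_y^2\lesssim c_3^2nH^{2\beta-4}h^{d+4}\lesssim c_3^2\lambda$. If $w<r_n$, let $v_y=g_y$. Then $n\int v_y^2\lesssim c_3^2\log n$. Let $\tau_y$ be the tilt (B.1) for $v_y$, and let
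$$
\mathcal R=\{y:\hat L(y)>\theta_L(y)-\delta\}.
$$

**Effect-honest bands.** Take the centers on a lattice in $T^\circ$ whose spacing lies in $[4H,8H]$ and divides the side of $T^\circ$. Then $\log(eN)\gtrsim\lambda$, and $\lambda\asymp\log n$ if $w<r_n$.

The curve $\theta_L+\sum_{y\in J}g_y$ exceeds the lower bound under $P_J$ by $\sum_{y\in J}(g_y-v_y)$. This amount lies in $[0,w]$ and vanishes outside $T$. So the curve belongs to $\mathcal I(P_J)$, and covering it implies $\mathcal R\cap J=\emptyset$.

For small $c_3$, Lemma 3 gives $N^{-1}\sum_yE[\mathrm{ex}_L(y)]\ge c\delta$. Averaging over translations of the lattice proves the claim.

**Set-honest bands.** If $w<r_n$, the two rates have the same order and the previous case applies. Otherwise use a lattice with spacing in $[4h,8h]$. The $v_y$ still have disjoint supports. From $h\le H$ we get $h^{2\beta+d}\lesssim\log n/n$, so $\log(eN)\gtrsim\log n$.

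For each $y\in J$, the function $g_y-\sum_{\tilde y\in J}v_{\tilde y}$ lies in $[0,w]$ and vanishes outside $T$. Hence each of the curves $\theta_L+g_y$, $y\in J$, belongs to $\mathcal I(P_J)$. Covering all of them implies $\mathcal R\cap J=\emptyset$. Conclude as before.

**Pointwise intervals.** Apply Lemma 3 with $N=1$ and $y=z$. ∎

### B.3 Proof of Theorem 4.2(b)

**The least favorable direction.** For a function $t(z)$ with small supremum norm, let $d\bar P=\{1-t(Z)u_L^*\}\,dP$. Bars denote quantities under $\bar P$. The law of $Z$ is unchanged because $E[u_L^*\mid Z]=0$. The propensity score is unchanged because $E[u_L^*\mid X,D]$ does not depend on $D$. Conditional means of bounded variables change by $O(|t|)$. By C.5, it follows that $\bar P\in\mathcal P$ and $\bar\theta_U=\theta_U+O(|t|)$.

The function $\bar\Psi_x$ is uniformly strongly concave on $[0,1]$ by C.5, and its derivative at $q_L(x)$ is $O(|t|)$. Its maximum therefore exceeds $\bar\Psi_x(q_L(x))$ by $O(t^2)$. From (3.1),
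$$
\bar\pi(\bar\theta_L-\theta_L)=E_{\bar P}[u_L^*\mid Z]+O(t^2)=-t\pi^2\sigma_L^2+O(t^2).
$$
Fix $\eta>0$ and take $t=(1+\eta)v/(\pi\sigma_L^2)$ for a sufficiently small function $v\ge0$. Then
$$
\bar\theta_L\le\theta_L-v\le\bar\theta_U,\qquad E[(tu_L^*)^2]=(1+\eta)^2\int v^2p/\sigma_L^2. \tag{B.2}
$$
Both bounds are unchanged where $v=0$.

**Alternatives.** Let $z_0$ maximize $\Gamma_L$ on $T$, and let $0<a<\Gamma_L(z_0)$. Take $V$ and $g_y$ from Lemma 2, and put $v_y=(a\varepsilon_n-g_y)_+$. Its support has diameter $O(\sqrt{\varepsilon_n})$. We can thus choose $N\asymp\varepsilon_n^{-d/2}$ centers in $V\cap T$ with disjoint supports, and $\log N\sim\{d/(d+4)\}\log n$.

Let $\tau_y=-tu_L^*$ and $P_y$ be the tilt and the law corresponding to $v_y$. By Lemma 2 and (B.2), $\theta_L+g_y-a\varepsilon_n\in\mathcal I(P_y)$. Hence the event
$$
F=\Big\{\sup_T(\theta_L-\hat L)\ge a\varepsilon_n\Big\}
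$$
has probability at least $1-\alpha$ under every $P_y$.

By Taylor expansion, (A.9) holds for $v_y$ up to a factor $1+o(1)$, uniformly in $y$, with $\Lambda=\nabla^2g(y)$. Choose $\eta$ and then $V$ small. Since $a<\Gamma_L(z_0)$, there is $\eta_1>0$ such that $nE\tau_y^2\le2(1-\eta_1)\log N$ for large $n$. As $\max_y\|\tau_y\|_\infty\to0$, for fixed $x\in(0,1)$ we obtain
$$
E\mathcal L_y^{1+x}\le\exp\big\{(1+o(1))\tfrac12x(1+x)\,nE\tau_y^2\big\}\le N^{x(1+x)(1-\eta_1)+o(1)}.
$$

The inequality of von Bahr and Esseen (1965) states that $E|\sum_k\chi_k|^r\le2\sum_kE|\chi_k|^r$ for independent centered variables and $1\le r\le2$. Given $Z_1,\dots,Z_n$, the $\mathcal L_y$ are independent with mean one. Thus
$$
E\Big|N^{-1}\sum_y\mathcal L_y-1\Big|^{1+x}\lesssim N^{-x+x(1+x)(1-\eta_1)+o(1)},
$$
which tends to zero for small $x$. Therefore $P(F)\ge N^{-1}\sum_yP_y(F)-o(1)\ge1-\alpha-o(1)$. ∎

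### B.4 Proof of Theorem 4.3

The tilts in B.2 and B.3 do not involve the irrelevant covariate $V$. It therefore suffices to show that the band covers each $f\in\mathcal I(\bar P)$ with probability at least $1-\alpha$ whenever $V$ is irrelevant under $\bar P$.

Take a latent model for $\bar P$ with effect $f$ in which $V$ is independent of everything else. Generate $(S(0),S(1))$ as a function of $X^\circ$ and an independent uniform variable $U$. Then draw the potential outcomes given $(X^\circ,S(0),S(1))$.

For $\mathbf v\in[0,1]^k$, define $P_{\mathbf v}$ by replacing $U$ with $kV+v_{\lceil kV\rceil}$ modulo one. This variable is still uniform and independent of $X^\circ$, so the effect is still $f$. The selection type is now a function of $X$. Hence $s_0=s_1=1$ wherever $s_0>0$, there is no trimming, and $\theta_L=\theta_U=f$. The band covers $f$ with probability at least $1-\alpha$ under every $P_{\mathbf v}$.

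Draw $\mathbf v$ uniformly. With probability at least $1-n^2/k$, the indices $\lceil kV_i\rceil$ are distinct. On this event, the $U_i$ are iid uniform given the covariates and treatments, exactly as under $\bar P$. Coverage under $\bar P$ is thus at least $1-\alpha-n^2/k$. Let $k\to\infty$. ∎
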